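\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\hd}{hd}
\begin{document}

\title{On Kounchev's theorem about Harmonic Widths and Hermite interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an elliptic operator $L$ in several variables, the set
$\{u:\Vert Lu\Vert_{L_2}\le 1\}$ has infinite Kolmogorov widths. Kounchev
proposed to approximate it by solution spaces of elliptic equations, enlarged
by finitely many functions, and found the extremal spaces when $L$ has
constant coefficients. His proof uses Runge type approximation, Fredholm
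theory of boundary value problems, and the decomposition of the symbol into
irreducible factors. We give a short proof of the full theorem, in which these
tools are replaced by one explicit polynomial and one linear ordinary
differential equation.
\end{abstract}

\section{Introduction}

Widths measure how well a class of functions can be described by few
parameters, which explains their role in Approximation Theory and in Signal
Analysis. The first exact result is due to Kolmogorov \cite{kolmogorov}. He
showed that the set
\[
K_p=\{f\in H^p(0,1):\Vert f^{(p)}\Vert_{L_2}\le 1\}
\]
is an ellipsoid with $p$ infinite axes, and that for $N\ge p$ its $N$ longest
axes span a best approximating subspace of dimension $N$.

In a bounded domain $B\subset\mathbb{R}^n$, $n\ge2$, the counterpart of $K_p$
is
\begin{equation}\label{K}
K_p^*=\{u\in H^{2p}(B):\Vert Lu\Vert_{L_2(B)}\le 1\},
\end{equation}
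where $L$ is an elliptic operator of order $2p$ with constant coefficients,
for instance $\Delta^p$. Now there are infinitely many infinite axes, and no
finite-dimensional space approximates the set. Kounchev \cite{kounchev}
therefore approximates by sums $X_M+F_N$, where $\dim F_N=N$ and $X_M$
consists of the piecewise solutions of an elliptic equation $Pu=0$ of order
$2M$. The least possible error is the \emph{Harmonic Width} $\hd_{M,N}$. His
\textbf{main theorem} (\cite{kounchev}, Theorem 22) identifies an extremal
pair of spaces and gives
\[
\hd_{M,N}(K_p^*)=\infty\quad\text{for }M<p,\qquad
\hd_{p,N}(K_p^*)=\lambda_{N+1}^{-1/2},
\]
where $\lambda_j$ are the positive eigenvalues of problem (\ref{BVP}) below.
The case of $\Delta^p$ in a ball appeared in \cite{sozopol}, and a version in
which $P$ has second order factors in \cite{chebyshev}. We know of no proof
outside these papers.

In \cite{kounchev} the two cases are treated by different methods. For $M<p$
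one constructs solutions by iterated boundary value problems, proves a
Runge--Lax--Malgrange theorem, and applies Fredholm theory to an auxiliary
problem of order $2p+2M$ (Proposition 16 and Theorems 18, 19 there). For $M=p$
one divides $P$ by the irreducible factors of $L$, using their complex zeros
(Lemma 27), and continues solutions across the interfaces. The axes of $K_p^*$
come from the spectral theory of a further boundary value problem (Theorems
10, 12).

Our purpose is to prove the same theorem by elementary means. A single
interpolation lemma settles both cases, and the axes are obtained from a
Fourier series.

\subsection{The idea of the proof - an explanation via Hermite interpolation}

In one variable, an operator of order less than $m$ which annihilates all
solutions of an equation of order $m$ must vanish, because the first $m$
Taylor coefficients of a solution at a point are arbitrary. This is the
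classical way to factor ordinary differential operators, cf. \cite{kasman}. In
several variables the initial data are prescribed on a \emph{hyperplane}, and
a hyperplane contains as many interpolation nodes as we wish. With $N+1$ nodes
the argument survives the loss of $N$ dimensions to the space $F_N$. It shows
that a finite error forces $P=c(x)L$. This is impossible for $M<p$, and for
$M=p$ it leaves us with Kolmogorov's problem for an ellipsoid.

The reduction of the case $M=p$ to the identity $P=c(x)L$ is Kounchev's idea.
The closest antecedent of our argument is Lemma 11 in \cite{sozopol}. There,
for the Laplacian in the plane, the remainder $P-c\Delta$ is tested on
harmonic polynomials at one point, and the finite-dimensional space is left to
an approximation argument. What we add is the use of $N+1$ nodes on a
hyperplane. Hermite interpolation has been applied to a different question
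about partial differential operators in \cite{cimpric}. Solving $Lu=g$ by
Fourier series on a shifted lattice is an idea of Dadok and Taylor
\cite{dadok}. The passage from singular values to widths is classical, cf.
\cite{kolmogorov} and \cite{pinkus} (chapter IV).

\subsection{Plan of the paper}

Section \ref{Sreminder} fixes the definitions. Section \ref{Saxes} finds the
axes of $K_p^*$, and section \ref{Swidths} contains the theorem and its proof.
In the Appendix we check that our axes are the eigenfunctions named in
\cite{kounchev}. That check quotes the classical boundary regularity for the
Dirichlet problem; no other result on elliptic boundary value problems is
used, and no result of \cite{kounchev}, \cite{sozopol}, \cite{chebyshev} is
assumed.

\section{Harmonic Widths - a reminder\label{Sreminder}}

Throughout, $B\subset\mathbb{R}^n$ is a bounded domain, $n\ge2$, and $m=2p$.
The operator $L=\sum_{|\alpha|\le m}a_\alpha\partial^\alpha$ has constant
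coefficients and is elliptic, i.e. $\sum_{|\alpha|=m}a_\alpha\xi^\alpha\ne0$
for real $\xi\ne0$. Functions and coefficients may be all real or all complex.
Norms, inner products and closures are those of $L_2(B)$, and
\[
\dist(X,u)=\inf_{v\in X}\Vert u-v\Vert,\qquad
\dist(X,K)=\sup_{u\in K}\dist(X,u).
\]
The next two definitions are Definitions 14 and 21 of \cite{kounchev}.

\begin{definition}\label{Dfirst}
Let $B$ be cut into finitely many domains $D_j$ with piecewise smooth
boundaries. Let $P=\prod_i Q_i\frac{1}{\rho_i}$, where the $Q_i$ are uniformly
strongly elliptic operators with smooth coefficients whose orders add up to
$2M$, and the smooth functions $\rho_i$ may vanish only on the interfaces. The
functions $u\in H^{2M}(B)$ which solve $Pu=0$ in each $D_j$, and whose normal
derivatives of order less than $2M$ agree across the interfaces, form a
\textbf{First Kind space} $X_M$ of \textbf{Harmonic Dimension} $M$.
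\end{definition}

\begin{definition}
For $M\ge1$ and $N\ge0$ the \textbf{Harmonic Width} of a symmetric set
$K\subset L_2(B)$ is
\[
\hd_{M,N}(K)=\inf_{X_M,F_N}\dist(X_M+F_N,K),
\]
where $X_M$ is as above and $F_N\subset L_2(B)$ is a subspace of dimension $N$.
\end{definition}

From Definition \ref{Dfirst} we retain only the following property, which
holds with $\Omega=\bigcup D_j$.

\begin{quote}
\textbf{(H)} $X_M$ is a linear subspace of $H^{2M}(B)$. On an open set
$\Omega\subset B$ of full measure its elements solve an equation
$Pu=\sum_{|\alpha|\le 2M}b_\alpha(x)\partial^\alpha u=0$, whose coefficients
$b_\alpha\in C^\infty(\Omega)$ have no common zero.
\end{quote}

The choice $P=L$ gives the First Kind space
\[
\widetilde X_p=\{u\in H^m(B):Lu=0\}.
\]
The second extremal space is spanned by eigenfunctions $U\in H^m(B)$ of the
problem
\begin{equation}\label{BVP}
L^*LU=\lambda U\quad\text{in }B,\qquad
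\partial_\nu^{\,j}LU=0\quad\text{on }\partial B,\quad j=0,\dots,m-1.
\end{equation}
Here $L^*$ is the formal adjoint, $\nu$ is the normal, and the boundary
conditions mean that $LU\in H_0^m(B)$. When we refer to (\ref{BVP}) we take
$\partial B$ of class $C^{2m}$, as \cite{kounchev} (Definition 8) does for
problems of order $2m$.

\section{The principal axes of $K_p^*$ via Fourier series\label{Saxes}}

Let $\Pi$ be the orthogonal projection of $L_2(B)$ onto
$\widetilde X_p^{\perp}$. It removes the infinite axes of $K_p^*$, and what
remains is a compact ellipsoid.

\begin{theorem}\label{Taxes}
There is a compact operator $T$ in $L_2(B)$ such that
\begin{equation}\label{T}
TLu=\Pi u\quad\text{for }u\in H^m(B),\qquad LTg=g\quad\text{for }g\in L_2(B).
\end{equation}
Let $\lambda_1^{-1}\ge\lambda_2^{-1}\ge\cdots$ be the positive eigenvalues of
$TT^*$, counted with multiplicity, and let $\psi_j$ be corresponding
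orthonormal eigenfunctions. Then $\lambda_j\to\infty$,
$\psi_j\perp\widetilde X_p$, and
\begin{equation}\label{ellipsoid}
\Pi K_p^*=\Big\{\sum_{j\ge1}f_j\psi_j:\ \sum_{j\ge1}\lambda_j|f_j|^2\le1\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{(1)} Enclose $B$ in a cube $G$ of side $2\pi d$. The real zeros of
$\sigma(\xi)=\sum a_\alpha(i\xi)^\alpha$ form a null set, so some shifted
lattice $\Gamma=\theta+d^{-1}\mathbb{Z}^n$ avoids them. By ellipticity,
$|\sigma(\xi)|\ge\gamma(1+|\xi|)^m$ on $\Gamma$ for some $\gamma>0$. The
functions $e^{i\xi\cdot x}$, $\xi\in\Gamma$, are an orthogonal basis of
$L_2(G)$. Extend $g\in L_2(B)$ by zero, expand it as
$\sum g_\xi e^{i\xi\cdot x}$, and put
\[
Eg(x)=\sum_{\xi\in\Gamma}\frac{g_\xi}{\sigma(\xi)}\,e^{i\xi\cdot x},
\qquad x\in B
\]
(for real scalars take the real part). By Parseval's identity the series
converges in $H^m$, and $LEg=g$. The operator $E$ is compact in $L_2(B)$
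because $1/\sigma(\xi)\to0$.

\textbf{(2)} Put $T=\Pi E$. The first identity in (\ref{T}) holds because
$u-ELu\in\widetilde X_p$. The second holds, in the sense of distributions,
because $Eg-Tg$ lies in the closure of $\widetilde X_p$. Thus $T$ is compact
and injective, with range in $\widetilde X_p^\perp$. Its Schmidt expansion is
\[
Tg=\sum_{j=1}^\infty\lambda_j^{-1/2}\langle g,\phi_j\rangle\psi_j,
\]
where the $\phi_j=\lambda_j^{1/2}T^*\psi_j$ are orthonormal. Since $L$ maps
$K_p^*$ onto the unit ball of $L_2(B)$, the set $\Pi K_p^*=TLK_p^*$ is the
image of that ball under $T$. This is (\ref{ellipsoid}).
\end{proof}

We put $\widetilde F_N=\operatorname{span}\{\psi_1,\dots,\psi_N\}$. The
following statement, proved in the Appendix, shows that $\lambda_j$, $\psi_j$
and $\widetilde F_N$ have the same meaning as in \cite{kounchev}.

\begin{proposition}\label{Peigen}
Let $\partial B$ be of class $C^{2m}$ and $\lambda>0$. The solutions
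$U\in H^m(B)$ of (\ref{BVP}) are exactly the functions $U\in L_2(B)$ with
$U=\lambda TT^*U$.
\end{proposition}

\section{Proof of Kounchev's result about widths\label{Swidths}}

\begin{theorem}\label{Tmain}
Let $X_M$ be a First Kind space of Harmonic Dimension $M$, or more generally
any space with property (H). Let $F_N\subset L_2(B)$ be a subspace of
dimension $N\ge0$.

1. If $M<p$, then $\dist(X_M+F_N,K_p^*)=\infty$. Hence
$\hd_{M,N}(K_p^*)=\infty$.

2. If $M=p$, then
\[
\dist(X_p+F_N,K_p^*)\ \ge\ \dist(\widetilde X_p\oplus\widetilde F_N,K_p^*)
=\lambda_{N+1}^{-1/2}.
\]
Hence $\hd_{p,N}(K_p^*)=\dist(\widetilde X_p\oplus\widetilde F_N,K_p^*)$.
\end{theorem}

\begin{remark}
The widths do not change if only direct sums, or only spaces of smooth
functions, are admitted. Indeed, the extremal sum is orthogonal, and it lies
in $C^\infty(B)$ by interior elliptic regularity.
\end{remark}

\begin{proof}
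In steps (1)--(3) we assume that $M\le p$ and $\dist(X_M+F_N,K_p^*)<\infty$.

\textbf{(1)} All multiples of a function $u\in\widetilde X_p$ belong to
$K_p^*$, so $\dist(X_M+F_N,u)=0$. Thus $\widetilde X_p$ lies in the closed
space $\overline{X_M}+F_N$, and any $N+1$ elements of $\widetilde X_p$ have a
non-trivial linear combination in $\overline{X_M}$. This combination solves
$Pu=0$ in $\Omega$, because the equation, read in the sense of distributions,
is preserved under $L_2$ limits.

\textbf{(2)} Write $x=(y,t)$ with $y\in\mathbb{R}^{n-1}$. Let $a$ and $b(x)$
be the coefficients of $\partial_t^m$ in $L$ and in $P$. By ellipticity
$a\ne0$. The operator
\[
R=P-\frac{b(x)}{a}\,L
\]
has order at most $m$, and order less than $m$ in $t$. We claim that $R=0$.

Otherwise some coefficient of $R$ is non-zero in a ball contained in $\Omega$.
As $n\ge2$, this ball contains distinct points $z_0,\dots,z_N$ with the same
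coordinate $t$. Lemma \ref{Linterp} below gives
$u_0,\dots,u_N\in C^\infty(\mathbb{R}^n)$ with $Lu_k=0$ and
$Ru_k(z_l)=\delta_{kl}$. By step (1), some $u=\sum s_ku_k$ with $s_k$ not all
zero solves $Pu=0$ in $\Omega$. But then
\[
s_l=Ru(z_l)=Pu(z_l)=0\qquad\text{for }l=0,\dots,N,
\]
a contradiction.

\textbf{(3)} Thus $P=a^{-1}b(x)L$, and by (H) the function $b$ has no zeros in
$\Omega$. For $M<p$ this is absurd, since then $b\equiv0$. Item 1 is proved.
For $M=p$ it follows that each $u\in X_p\subset H^m(B)$ satisfies $Lu=0$
almost everywhere in $B$, that is, $X_p\subset\widetilde X_p$.

\textbf{(4)} The inequality in item 2 is trivial if its left side is infinite,
so by step (3) it suffices to treat $X_p=\widetilde X_p$. We have
\[
\dist(\widetilde X_p+F_N,K_p^*)=\dist(\Pi F_N,\Pi K_p^*),
\]
and Kolmogorov's argument applies. Since $\dim\Pi F_N\le N$, there is
$v\in\widetilde F_{N+1}$ with $v\perp\Pi F_N$ and
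$\Vert v\Vert=\lambda_{N+1}^{-1/2}$. By (\ref{ellipsoid}) it belongs to
$\Pi K_p^*$, so the distance is at least $\lambda_{N+1}^{-1/2}$. For
$F_N=\widetilde F_N$ equality holds, because
$\sum_{j>N}|f_j|^2\le\lambda_{N+1}^{-1}$ on the set (\ref{ellipsoid}).
\end{proof}

It remains to prove the interpolation property used in step (2).

\begin{lemma}\label{Linterp}
Let $R=\sum r_\alpha(x)\partial^\alpha$ have order at most $m$, and order less
than $m$ in $t$. Let $z_0,\dots,z_N$ be distinct points of a hyperplane
$t=t_0$, at each of which some $r_\alpha$ is non-zero. Then there are
$u_0,\dots,u_N\in C^\infty(\mathbb{R}^n)$ with
\[
Lu_k=0,\qquad Ru_k(z_l)=\delta_{kl}.
\]
\end{lemma}

\begin{proof}
Fix $k$. Among the multi-indices with $r_\beta(z_k)\ne0$ choose one with
$|\beta|$ maximal, and put
\[
q(x)=(x-z_k)^\beta h(x),\qquad h(x)=\prod_{l\ne k}|x-z_l|^{2m}.
\]
For $l\ne k$ the polynomial $q$ has a zero of order greater than $m$ at $z_l$,
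so $Rq(z_l)=0$. By the Leibniz rule,
$Rq(z_k)=\beta!\,r_\beta(z_k)h(z_k)\ne0$.

Now write $L=a\,\partial_t^m+\sum_{j<m}L_j(\partial_y)\partial_t^j$. The
operators $L_j(\partial_y)$ act in the finite-dimensional space $V$ of
polynomials in $y$ of degree at most $\deg q$. Hence, for functions
$t\mapsto u(\cdot,t)\in V$, the equation $Lu=0$ is a linear system of ordinary
differential equations with constant coefficients. Solve it on $\mathbb{R}$
with the initial values
\[
\partial_t^ju(\cdot,t_0)=\partial_t^jq(\cdot,t_0),\qquad j=0,\dots,m-1.
\]
Since $R$ has order less than $m$ in $t$, we get $Ru=Rq$ on the hyperplane.
Take $u_k=u/Rq(z_k)$.
\end{proof}

\section{Appendix, Proof of Proposition \ref{Peigen}}

We use the following regularity theorem (\cite{agmon}, Theorem 9.8). \emph{Let
$B$ be a bounded domain of class $C^{2m}$ and $A$ a strongly elliptic operator
of order $2m$ with constant coefficients. If $w\in H_0^m(B)$ and
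$Aw\in L_2(B)$, then $w\in H^{2m}(B)$.} It applies to $A=LL^*$, whose symbol
is $|\sigma(\xi)|^2$.

\medskip
\begin{proof}
\textbf{(1)} Let $U$ solve (\ref{BVP}). As $LU\in H_0^m(B)$, integration by
parts gives
\[
\langle LU,Lv\rangle=\lambda\langle U,v\rangle\qquad\text{for }v\in H^m(B).
\]
Taking $v\in\widetilde X_p$ we see that $U=\Pi U$. Taking $v=Eg$ we then get
$\langle LU,g\rangle=\lambda\langle U,Tg\rangle$ for all $g\in L_2(B)$, that
is, $LU=\lambda T^*U$. By (\ref{T}), $U=TLU=\lambda TT^*U$.

\textbf{(2)} Conversely, let $U=Tw$ with $w=\lambda T^*U$. Then $U=\Pi U$, and
(\ref{T}) gives $LU=w$ in $B$ and
\[
\langle w,Lv\rangle=\lambda\langle U,TLv\rangle=\lambda\langle U,v\rangle
\qquad\text{for }v\in H^m(B).
\]
Extend $U$ and $w$ by zero and let $v$ run over the test functions on
$\mathbb{R}^n$. We obtain $L^*w=\lambda U$ in $\mathbb{R}^n$, so
$w\in H^m(\mathbb{R}^n)$ by ellipticity and Plancherel's theorem. As $w$
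vanishes outside $B$, its traces vanish and $w\in H_0^m(B)$. In $B$ we have
$LL^*w=\lambda w$, hence $w\in H^{2m}(B)$ by the regularity theorem. Therefore
$U=\lambda^{-1}L^*w$ belongs to $H^m(B)$ and solves (\ref{BVP}).
\end{proof}

\section{Conclusion and open problems}

Kounchev's theorem rests on the freedom to prescribe Cauchy data for $L$ along
a hyperplane. The competing operator $P$ need be neither elliptic nor
factorized. With the axes defined by Theorem \ref{Taxes}, the domain may be
any bounded one. The condition $n\ge2$, implicit in \cite{kounchev}, is
necessary: on an interval $\widetilde X_p$ is finite-dimensional and can be
absorbed into $F_N$. We leave two questions aside.

\begin{enumerate}
\item Lemma \ref{Linterp} uses the constancy of the coefficients of $L$, which
is also a hypothesis of the original theorem. For which elliptic operators
with variable coefficients does Theorem \ref{Tmain} remain true?

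\item Section 7 of \cite{kounchev} outlines an extension to \emph{Second Kind}
spaces, where each condition from a normal system of boundary conditions
lowers the Harmonic Dimension by one. This extension needs an additional
hypothesis. For example, let $L=\Delta^2$ in the unit ball. The space
\[
X=\{u\in H^6(B):\Delta^3u=0\text{ in }B,\ \
\Delta^2u=\partial_\nu\Delta^2u=0\text{ on }\partial B\}
\]
is assigned the Harmonic Dimension $3-2=1<p=2$. Yet it contains the dilates
$u(sx)$, $0<s<1$, of every $u\in\widetilde X_2$, so
$\widetilde X_2\subset\overline X$ and
$\dist(X,K_2^*)\le\lambda_1^{-1/2}<\infty$. For which boundary systems does
item 1 of Theorem \ref{Tmain} persist?
\end{enumerate}

\begin{thebibliography}{9}

\bibitem{agmon} S. Agmon, \emph{Lectures on Elliptic Boundary Value Problems},
Van Nostrand, Princeton, 1965.

\bibitem{cimpric} J. Cimpri\v{c}, Local linear dependence of linear partial
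differential operators, arXiv:1711.04692.

\bibitem{dadok} J. Dadok and M. Taylor, Local solvability of constant
coefficient partial differential equations as a small divisor problem,
\emph{Proc. Amer. Math. Soc.} 82 (1981), 58--60.

\bibitem{kasman} A. Kasman, On factoring an operator using elements of its
kernel, arXiv:1511.08142.

\bibitem{kolmogorov} A. Kolmogoroff, \"Uber die beste Ann\"aherung von
Funktionen einer gegebenen Funktionenklasse, \emph{Ann. of Math.} 37 (1936),
107--110.

\bibitem{sozopol} O. Kounchev, Infinite-dimensional generalization of
Kolmogorov widths, arXiv:1103.1906.

\bibitem{kounchev} O. Kounchev, On a hierarchy of infinite-dimensional spaces
and related Kolmogorov-Gelfand widths, arXiv:1104.0791.

\bibitem{chebyshev} O. Kounchev, Multidimensional Chebyshev spaces, hierarchy
of infinite-dimensional spaces and Kolmogorov-Gelfand widths, arXiv:1105.0786.

\bibitem{pinkus} A. Pinkus, \emph{$n$-Widths in Approximation Theory},
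Springer, Berlin, 1985.

\end{thebibliography}

\end{document}
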